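# A threshold at one half for shortening the delay of detectable discrete-event systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state automaton (FSA) is $(k_1,k_2)$-detectable if a state visited after at least $k_1$ outputs can be determined once $k_2$ further outputs have been observed. For a detectable FSA with $n$ states, these parameters may have to be of order $n^2$. We ask how far they can be reduced by disabling a fraction $\varepsilon$ of the transitions, when all transitions are controllable, deadlocks are allowed and the alphabet is unrestricted. We prove that there is a threshold at $\varepsilon=1/2$. For $\varepsilon>1/2$, a polynomial-time algorithm reduces both parameters to a constant depending only on $\varepsilon$. For every fixed $\varepsilon<1/2$, there are detectable FSAs in which $k_1+k_2\ge n^{2-o(1)}$ whichever transitions are disabled. For $K$-delayed strong detectability, where $k_1$ is left free, we obtain the same near-quadratic lower bound for $\varepsilon<1/5$. We also show that the worst-case fraction needed to bring the delay of a detectable FSA down to $K$ is $1/2+\Theta(1/K)$ for $K\ge1$, and exactly $2-\sqrt2$ for $K=0$.

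## 1 Introduction

*Detectability* asks whether the state of a discrete-event system can be recovered from its outputs [12]. If the estimate may be postponed, later outputs can be used as well. This leads to the *$(k_1,k_2)$-detectability* of Shu and Lin [10] and to the *$K$-delayed strong detectability* of Zhang and Giua [15]. Both papers show that if some finite delay suffices for an FSA with $n$ states, then delay $n^2$ suffices. The quadratic order is attained: Béal and Senellart [1] proved this for the closely related synchronization delay of local automata, even over two letters.

An estimate that arrives $n^2$ steps late is of limited use, so one would like to shorten the delay by control. Supervisors that enforce detectability are constructed in [11, 14]. Zhang and Giua proposed instead to disable individual transitions permanently. They decide in polynomial time whether prescribed values of $k_1,k_2$ can be reached in this way, and they look for a small set of transitions to disable. They give no bound on the size of that set, and we know of none elsewhere. In this paper we ask how large it has to be.

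The following example suggests that a long delay is fragile. Take two disjoint sets of states $\mathbb Z_\lambda$ and $\mathbb Z_{\lambda+1}$, all initial. For $0\le t\le\lambda(\lambda+1)-2$, put a transition $t\to t+1$ with label $a_t$ in each set. By the Chinese remainder theorem, this FSA is $(k_1,k_2)$-detectable exactly when $k_1+k_2\ge\lambda(\lambda+1)$. If we disable one transition of every $k$-th label, then $k_1+k_2\ge k$ suffices. So a small fraction of the transitions buys a constant delay.

There is also a general reason to expect fragility. The delay is governed by the longest path in an acyclic graph on pairs of states. By Valiant's lemma [13], deleting any fixed positive fraction of the arcs of an acyclic graph with $N$ vertices can reduce its depth to $N^{1-\Omega(1)}$. Graphs that resist depth reduction as far as possible are studied in [2, 4, 9]. We show that Valiant's lemma has no counterpart for the transitions of an FSA.

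Call an FSA *delayed detectable* if it is $(k_1,k_2)$-detectable for some $k_1,k_2$. We assume that all transitions are controllable and, as in [15], we allow deadlocks. The contributions are as follows.

1. Every delayed detectable FSA can be made $(2r-1,2r-1)$-detectable by disabling at most a fraction $\frac12+\frac1{2r}$ of its transitions (Theorem 1).
2. For every $\varepsilon<\frac12$ and $\eta>0$, there are delayed detectable FSAs in which disabling a fraction $\varepsilon$ cannot achieve $k_1+k_2\le n^{2-\eta}$ (Theorem 4). This is the main result. The alphabets of these FSAs grow with $n$. For $K$-delayed strong detectability we obtain the analogous statement for $\varepsilon<\frac15$ (Corollary 2).
3. Let $\gamma_r=r+1-\sqrt{r(r+1)}$. Over delayed detectable FSAs, the worst-case fraction needed to enforce $K$-delayed strong detectability lies between $\gamma_{K+1}$ and $\gamma_{\lfloor K/2\rfloor+1}$. For $K=0$ it equals $2-\sqrt2$ (Corollary 1).

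The upper bounds adapt the familiar half-approximation of a maximum acyclic subgraph. They ignore the labels and destroy every cycle other than a self-loop. The lower bounds show that, in the worst case, no algorithm can do substantially better. They remain valid if some transitions are uncontrollable or if deadlocks are forbidden.

The proof of Theorem 4 borrows several ideas. Using arcs at all scales of a linear order is common in depth-robust graphs [4, 9] and in hardness proofs for ordering problems [7]. Lemma 3 is a version, inside a quasirandom graph [3], of the testability of large independent sets [6]. We prove it by weak regularity [5].

Section 2 gives preliminaries, and Section 3 gives the algorithms. Sections 4 and 5 contain the lower bounds, and Section 6 concludes.

## 2 Preliminaries

We use the model of [15]. An FSA is a sextuple $\mathcal S=(X,T,X_0,\to,\Sigma,\ell)$, with states $X$, events $T$, initial states $X_0$, transitions $\to\ \subset X\times T\times X$ and labels $\Sigma$. The function $\ell$ maps each event to a label or to the empty word. Two states may be joined by several transitions, and these are counted separately. We write $n=|X|$ and $[s]=\{1,\dots,s\}$. Logarithms are natural.

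A *run* is a possibly empty sequence of consecutive transitions. For $\sigma_1,\sigma_2\in\Sigma^*$, let $\mathcal M(\sigma_1,\sigma_2)$ be the set of states $x$ such that some run labeled $\sigma_1$ leads from $X_0$ to $x$ and some run labeled $\sigma_2$ starts at $x$.

**Definition 1.** An FSA is *$*$-$(k_1,k_2)$-detectable* if $|\mathcal M(\sigma_1,\sigma_2)|\le1$ whenever $|\sigma_1|\ge k_1$ and $|\sigma_2|\ge k_2$. It is *$\omega$-$(k_1,k_2)$-detectable* if this holds whenever, in addition, $\sigma_1\sigma_2$ is a prefix of an infinite label sequence generated by the FSA. In either sense, it is *$K$-delayed strongly detectable* if it is $(k_1,K)$-detectable for some $k_1$.

The $*$-notion implies the $\omega$-notion. The converse holds up to $n$ steps, so the term "delayed detectable" is unambiguous.

**Lemma 1.** *An $\omega$-$(k_1,k_2)$-detectable FSA is $*$-$(k_1,k_2+n)$-detectable.*

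*Proof.* Let $x,y\in\mathcal M(\sigma_1,\sigma_2)$ with $|\sigma_1|\ge k_1$ and $|\sigma_2|\ge k_2+n$. Let $\sigma_2'$ be $\sigma_2$ without its last $n$ symbols. While producing these $n$ symbols, a run traverses a cycle with a nonempty label. Hence $\sigma_1\sigma_2'$ is a prefix of an infinite generated sequence. Since $x,y\in\mathcal M(\sigma_1,\sigma_2')$, we have $x=y$. ∎

We prove upper bounds for the $*$-notions and lower bounds for the $\omega$-notions, so all results hold for both.

A *twin* for $(\sigma_1,\sigma_2)$ consists of two runs from $X_0$, each split into parts labeled $\sigma_1$ and $\sigma_2$, whose first parts end in different states. A twin exists exactly when $|\mathcal M(\sigma_1,\sigma_2)|\ge2$. A position of $\sigma_1\sigma_2$ is *idle* if both runs produce the symbol at that position by a self-loop.

**Lemma 2.** *Consider a twin in a delayed detectable FSA.*

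*(a) At an idle position the two runs are in the same state.*

*(b) The words $\sigma_1$ and $\sigma_2$ do not both contain idle positions.*

*Proof.* If either claim fails, repeating the self-loops gives twins in which both words are arbitrarily long. ∎

Suppose that all events are observable. The *pair graph* has the pairs $(x,y)$ of distinct states as vertices. It has an arc $(x,y)\to(x',y')$ whenever there are transitions $x\to x'$ and $y\to y'$ with the same label. This is the off-diagonal part of the concurrent composition of [15]. If $X_0=X$ and the pair graph has a path with $k_1+k_2+n$ arcs, then by Lemma 1 the FSA is not $\omega$-$(k_1,k_2)$-detectable.

## 3 Polynomial-time synthesis algorithms

### 3.1 Enforcing $(k_1,k_2)$-detectability

**Theorem 1.** *Let $\mathcal S$ be delayed detectable and let $r\ge1$. One can find in polynomial time a set containing at most a fraction $\frac12+\frac1{2r}$ of the transitions whose disabling makes $\mathcal S$ $*$-$(2r-1,2r-1)$-detectable. If $r\ge n$, the fraction is at most $\frac12$.*

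*Proof.* Place the states one at a time into $r$ layers. Put each state into a layer to which it is joined by the fewest non-loop transitions, counting both directions. At most a fraction $1/r$ of the non-loop transitions then lie inside layers, and none do if $r\ge n$. Order the layers, and reverse the order if necessary, so that at least half of the other non-loop transitions go forward. Keep these and all self-loops.

Every remaining run has at most $r-1$ non-loop transitions. So a twin has at most $2r-2$ positions that are not idle. If $|\sigma_1|,|\sigma_2|\ge2r-1$, then both words contain idle positions. The twin is also a twin of $\mathcal S$, which contradicts Lemma 2(b). ∎

### 3.2 Enforcing $K$-delayed strong detectability

Put $p_r=1-\gamma_r=\sqrt{r(r+1)}-r$. This is the positive solution of

$$2p_r=1-p_r^2/r.\tag{1}$$

We say that an FSA has *separate loop labels* if no label in $\Sigma$ occurs both on a self-loop and on a non-loop transition.

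**Theorem 2.** *Let $\mathcal S$ be delayed detectable and let $r=\lfloor K/2\rfloor+1$. In time polynomial in $K$ and the size of $\mathcal S$, one can find a set containing at most a fraction $\gamma_r$ of the transitions whose disabling makes $\mathcal S$ $*$-$K$-delayed strongly detectable. If $\mathcal S$ has separate loop labels, this holds with $r=K+1$.*

*Proof.* Choose a fixed linear order of $X$ or its reverse, each with probability $\frac12$. Independently, put each state into each of the layers $1,\dots,r$ with probability $p_r/r$, and into layer $0$ with probability $1-p_r$. Keep the following transitions:

- those from a lower layer to a higher one;
- those inside layer $0$ that go strictly forward in the chosen order;
- the self-loops in layers $1,\dots,r$.

A self-loop is kept with probability $p_r$. Any other transition is kept with probability $\frac12(1-p_r^2/r)$, which is $p_r$ by (1). The method of conditional expectations, computed in $\mathbb Q(p_r)$, finds an outcome that keeps at least this fraction.

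Suppose that the resulting FSA has a twin with $|\sigma_1|\ge2n-1$ and $|\sigma_2|\ge K$. Each run has at most $n-1$ non-loop transitions, so $\sigma_1$ contains an idle position. By Lemma 2(a), both runs are there in the same state, and this state is not in layer $0$. From then on, each run takes at most $r-1$ non-loop transitions.

At least one such transition occurs before the split, because the first parts end in different states. By Lemma 2(b), every position of $\sigma_2$ requires another one. Hence $K+1\le2(r-1)$, a contradiction.

With separate loop labels, every position of $\sigma_2$ requires a non-loop transition in both runs. Then $K+1\le r-1$, which is false for $r=K+1$. ∎

## 4 The cost of enforcing a fixed delay

Already the last unit of delay can cost more than half of the transitions.

**Theorem 3.** *Fix $K\ge0$. There are arbitrarily large $*$-$(0,K+1)$-detectable FSAs with separate loop labels in which at least a fraction $\gamma_{K+1}-o(1)$ of the transitions must be disabled to obtain $\omega$-$K$-delayed strong detectability.*

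*Proof.* Let $r=K+1$, $X=X_0=\mathbb Z_b^r$ and $n=b^r$, where $b\to\infty$. For all $x\ne x'$ there is one transition $x\to x'$, with label

$$(x_1;\ x_1'-x_2,\ \dots,\ x'_{r-1}-x_r).$$

Each state also has $\lfloor\alpha n\rfloor$ self-loops, where $\alpha=p_r/r$. Each self-loop has a label used nowhere else.

The first $r$ labels of a run determine its first state. If none of them is a loop label, this follows by successive subtraction. Otherwise a loop label reveals a state of the run, and the source of any transition is determined by its label and its target. So the FSA is $*$-$(0,r)$-detectable.

Suppose that disabling some transitions leaves an $\omega$-$K$-delayed strongly detectable FSA. In that FSA, let $R$ be the set of states that can be reached from a cycle and can reach a cycle. Let $H$ be the digraph of remaining non-loop transitions inside $R$.

We count the walks $x^0,\dots,x^r$ in $H$. Such a walk is determined by $x^0$, the last $r-1$ components of each of its $r$ labels, and the last coordinates of $x^1,\dots,x^r$. The first two of these data determine the whole label sequence.

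They also leave at most one choice for $x^1$. Indeed, arbitrarily long words lead to $x^0$, and $x^r$ has an infinite continuation. Two choices of $x^1$ would therefore remain confused after $K$ further outputs, in violation of detectability. Hence the number of walks is at most

$$n\cdot b^{r(r-1)}\cdot b^{r-1}=t^{r+1},\qquad\text{where } t=b^{-1/(r+1)}n=o(n).$$

Put $R_0=R$, and let $R_{i+1}$ consist of the states of $R$ with more than $t$ out-neighbors in $R_i$. These sets decrease with $i$. Counting walks from $R_r$ gives $|R_r|\le t$. Apart from at most $2tn$ arcs, every arc of $H$ goes from $R_i\setminus R_{i+1}$ to $R_j\setminus R_{j+1}$ for some $j<i<r$. So $H$ has at most $\frac12(1-1/r)|R|^2+2tn$ arcs.

Two states that are not both in $R$ are joined in at most one direction, and self-loops remain only in $R$. With $z=|R|/n$, the number of remaining transitions is thus at most

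$$\Big(\frac{1-z^2/r}{2}+\alpha z+o(1)\Big)n^2\le\Big(\frac{1+r\alpha^2}{2}+o(1)\Big)n^2 .$$

There were $(1+\alpha+o(1))n^2$ transitions. By (1), $\frac12(1+r\alpha^2)=1-p_r=p_r(1+\alpha)$. So the fraction kept is at most $p_r+o(1)$. ∎

Let $c_K$ be the supremum, over delayed detectable FSAs, of the least fraction of transitions whose disabling gives $K$-delayed strong detectability, in either sense. Since $\gamma_r=\frac12+\frac1{8r}+O(r^{-2})$, Theorems 2 and 3 give the following.

**Corollary 1.** *We have $\gamma_{K+1}\le c_K\le\gamma_{\lfloor K/2\rfloor+1}$. In particular, $c_0=2-\sqrt2$, and $c_K=\frac12+\Theta(1/K)$ for $K\ge1$. Among FSAs with separate loop labels, the supremum is exactly $\gamma_{K+1}$.*

## 5 Near-quadratic delay below the threshold

**Theorem 4.** *Let $0\le\varepsilon<\frac12$ and $\eta>0$. For every sufficiently large $n$ there is an FSA with $n$ states that has the following properties.*

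1. *All states are initial, all events are observable, and each state has at most one outgoing transition with each label.*
2. *It is $*$-$(0,n^2)$-detectable and $*$-$(n^2,0)$-detectable.*
3. *After at most a fraction $\varepsilon$ of its transitions is disabled, it is not $\omega$-$(k_1,k_2)$-detectable for any $k_1,k_2$ with $k_1+k_2\le n^{2-\eta}$.*

The pair graph will be ordered lexicographically, so that each arc advances one digit. Valiant's argument would delete the arcs belonging to a chosen set of digits. We prevent this by making the digit that a transition advances depend on the transition with which it is paired.

There are three ingredients. Lemma 3 removes the dependence of the disabled set on the labels. Lemma 4 shows that the surviving moves are spread evenly over the digits. Lemma 5 turns an approximately stationary flow at each digit into a long path. The number $\frac12$ enters because a set of moves of measure greater than $\frac12$ has a substantial intersection with its reversal.

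### 5.1 Removing the dependence on labels

Let $(V,\nu)$ be a finite probability space. We identify a graph on $V$ with its symmetric indicator function. For $A:V\times V\to\mathbb R$, put

$$\|A\|=\max_{f,g:V\to[-1,1]}\big|\mathbb E_{e,e'\sim\nu}\,f(e)A(e,e')g(e')\big|.$$

A *random $s$-clique* of a graph is a tuple $(e_1,\dots,e_s)\sim\nu^s$ conditioned on being pairwise adjacent.

We use the weak regularity lemma [5] in the following form. For every $\tau>0$ there is $t$ such that every graph $\mathcal N$ on $V$ admits a partition $\mathcal P$ of $V$, with at most $t$ parts, for which $\|\mathcal N-\mathcal N_{\mathcal P}\|\le\tau$. Here $\mathcal N_{\mathcal P}$ is the average of $\mathcal N$ on each product of two parts.

**Lemma 3.** *For all $\theta,\zeta\in(0,1)$ there are $s$ and $\kappa>0$ with the following property. Let $\mathcal C$ be a loopless graph on $V$ with $\|\mathcal C-\theta\|\le\kappa$, and let $\mathcal N$ be a subgraph of $\mathcal C$. Then $\mathcal C$ has $s$-cliques of positive probability. Suppose that a random $s$-clique of $\mathcal C$ comes with a random set $J\subset[s]$ such that $\mathcal N(e_a,e_b)=0$ for all $a,b\in J$, and let $\mathbb E|J|=\beta s$. Then there is $W\subset V$ with*

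$$\nu(W)\ge\beta-\zeta,\qquad \nu^2(\mathcal N\cap W^2)\le\zeta .$$

*Proof.* We may assume $\beta\ge\zeta$. Take $\mathcal P$ as above, with $\tau$ to be chosen. Write $o(1)$ for quantities that tend to $0$ as $\kappa\to0$ with $\theta,\tau,s$ fixed, uniformly in $V,\mathcal C,\mathcal N$.

Consider an integral over $V^s$ of a product of bounded functions. A factor $\mathcal C(e_a,e_b)$ can be replaced by $\theta$ at cost $o(1)$, provided no other factor depends on both $e_a$ and $e_b$. To see this, fix the other variables and use $\|\mathcal C-\theta\|\le\kappa$.

It follows that a tuple is a clique with probability $\theta^{\binom s2}+o(1)$. It also follows that the law of the parts containing the members of a random clique is within $o(1)$ of the product law. If $\hat\nu$ is the empirical distribution of the members, then

$$\mathbb E\sum_{B\in\mathcal P}|\hat\nu(B)-\nu(B)|\le\sqrt{t/s}+o(1).\tag{2}$$

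Put $\Delta=\mathcal N-\theta^{-1}\mathcal C\,\mathcal N_{\mathcal P}$, with pointwise multiplication. This function vanishes outside $\mathcal C$ and satisfies $|\Delta|\le\theta^{-1}$ and $\|\Delta\|\le\tau+\theta^{-1}t^2\kappa$. Let $M$ be the matrix $(\Delta(e_a,e_b))_{a,b\in[s]}$ of a random clique.

For distinct $a,b,c,d$, replace by $\theta$ all the factors $\mathcal C$ outside the four-cycle $abcd$. This gives

$$\mathbb E\,M_{ab}M_{bc}M_{cd}M_{da}=\theta^{-4}\int\Delta(e_1,e_2)\Delta(e_2,e_3)\Delta(e_3,e_4)\Delta(e_4,e_1)\,d\nu^4+o(1).$$

Fixing $e_3,e_4$ shows that the integral is at most $\theta^{-3}\|\Delta\|$. Hence

$$s^{-4}\,\mathbb E\operatorname{tr}M^4\le\theta^{-7}\tau+6\theta^{-4}/s+o(1).$$

For distinct $a,b\in J$ we have $M_{ab}=-\theta^{-1}\mathcal N_{\mathcal P}(e_a,e_b)$. The operator norm of $M$ is at most $(\operatorname{tr}M^4)^{1/4}$. Therefore

$$\mathbb E\,s^{-2}\sum_{a,b\in J}\mathcal N_{\mathcal P}(e_a,e_b)\le\frac1s+\big(\theta^{-7}\tau+6\theta^{-4}/s+o(1)\big)^{1/4}.\tag{3}$$

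Define $w:V\to[0,1]$ on each part as the proportion of the members in that part whose index is in $J$, and as $0$ on a part without members. Since $w$ is constant on parts, $\iint w\,\mathcal N w\,d\nu^2=\iint w\,\mathcal N_{\mathcal P}w\,d\nu^2$. Choose $\tau$ small, then $s$ large, then $\kappa$ small. By (2) and (3), we obtain

$$\mathbb E\int w\,d\nu\ge\beta-\zeta^2/2,\qquad \mathbb E\iint w\,\mathcal Nw\,d\nu^2\le\zeta^2/2 .$$

Form $W$ by including each $e\in V$ independently with probability $w(e)$. Since $\mathcal N$ is loopless, the expectation of $\nu(W)-\zeta^{-1}\nu^2(\mathcal N\cap W^2)$ is at least $\beta-\zeta$. An outcome attaining this bound satisfies both conclusions. ∎

### 5.2 Moves that serve almost every digit

Let $q\ge3$ be prime, and let $\mathbb F=\{0,\dots,q-1\}$ be the field with $q$ elements. Order $\mathbb F^L$ lexicographically, with the first coordinate most significant. Let $\mathbf e_i$ denote a unit vector, and put $G_i=\{g\in\mathbb F^L:g_1=\dots=g_i=0\}$.

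A distribution on $\mathbf e_i+G_i$ is an *$i$-step law* if $|\mathbb E\,\psi(g-\mathbf e_i)|\le1/q$ for every nontrivial character $\psi$ of $G_i$.

Fix positive integers $h,d,m$. Let $P=\mathbb F^{d\times m}$ and $\Omega=\mathrm{GL}_d(\mathbb F)$. Let $\pi$ be the law of the matrix

$$u=\sum_{k=0}^h c_kt_k\in P,$$

whose factors are chosen independently as follows:

- the columns $c_k\in\mathbb F^d$ and the row $t_0\in\mathbb F^m$ are uniform;
- for $k\ge1$, an index $j_k\in[m]$ is uniform, and $t_k$ is uniform among the rows whose first nonzero entry is a $1$ in position $j_k$.

The law $\pi$ is invariant under $u\mapsto-u$.

Let $C_l$ be the space of columns whose first $l$ entries vanish. Let $\alpha_l$ be the law of $u$ conditioned on all $c_k$ lying in $C_l$. Let $\beta_{l,j}$ be its law conditioned on $c_1\in\mathbf e_l+C_l$, on $c_k\in C_l$ for $k\ne1$, and on $j_1=j$.

Put $L=2dm$. For $\omega\in\Omega$, define a linear bijection $\rho_\omega:P\times P\to\mathbb F^L$ as follows. The vector $\rho_\omega(x,y)$ lists row $1$ of $\omega x$, row $1$ of $\omega y$, row $2$ of $\omega x$, row $2$ of $\omega y$, and so on. For $i\in[L]$, let $\pi_{\omega,i}$ be the law of $(\omega^{-1}u,\omega^{-1}v)$, where

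$$(u,v)\sim\begin{cases}\beta_{l,j}\times\alpha_{l-1}&\text{if coordinate $i$ is entry $(l,j)$ of }\omega x,\\ \alpha_l\times\beta_{l,j}&\text{if coordinate $i$ is entry $(l,j)$ of }\omega y.\end{cases}$$

Call $i$ *eligible* if $l\le d-3h-2$.

**Lemma 4.** *(a) The image of $\pi_{\omega,i}$ under $\rho_\omega$ is an $i$-step law.*

*(b) Fix $\omega$, $l$ and one of the two cases above. The average of $\pi_{\omega,i}$ over $j$ is at most $\Lambda^2(\pi\times\pi)$, where $\Lambda=q^{d(h+1)}$.*

*(c) Let $f:P\to[0,1]$ and $l\le d-3h-2$. For uniform $\omega$ and $j$,*

$$\mathbb E_{\omega,j}\,\big|\mathbb E_{u\sim\beta_{l,j}}f(\omega^{-1}u)-\mathbb E_\pi f\big|\le2/\sqrt h .$$

*The same holds with $\alpha_l$ in place of $\beta_{l,j}$.*

*Proof.* (a) The support is correct by construction. Since $u$ and $v$ are independent, it suffices to consider one of them, and a character given by a nonzero matrix $A$ supported on its entries after coordinate $i$.

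Suppose that the columns of this matrix are conditioned on $C_l$ as above and that $A$ has a nonzero row below row $l$. Then the independent summand $c_0t_0$ contributes the factor $\Pr(c_0^{\mathsf T}A=0)\le1/q$. This covers the laws $\alpha_l$ and, with $l-1$ in place of $l$, $\alpha_{l-1}$. The only remaining case is the law $\beta_{l,j}$ with $A$ supported on row $l$ after column $j$. There $\langle A,u\rangle$ is a nonzero linear form in the uniform entries of $t_1$, so the expectation is $0$.

(b) After averaging over $j$, each marginal is obtained from $\pi$ by restricting $(c_0,\dots,c_h)$ to a nonempty subset of a set of size $\Lambda$.

(c) Fix $j$. Let $F_j(c_0,\dots,c_h)$ be the mean of $f(u)$ given the columns and given $j_1=j$. Let $\bar F_j$ be its mean over uniform columns. Put $Q(\omega)=\mathbb E_{u\sim\beta_{l,j}}f(\omega^{-1}u)$.

Two independent draws of the conditioned columns give $2h+2$ vectors whose last $d-l$ entries are uniform. They are linearly dependent with probability at most $q^{2h+2-(d-l)}\le q^{-h}$. The same bound holds for fully uniform vectors. A uniform $\omega^{-1}$ maps any linearly independent tuple to a uniform linearly independent tuple. So the image of our vectors is within $q^{-h}$ of uniform in total variation.

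Consequently $\mathbb EQ\ge\bar F_j-q^{-h}$ and $\mathbb EQ^2\le\bar F_j^2+q^{-h}$. Hence

$$\mathbb E(Q-\bar F_j)^2\le3q^{-h}\le1/h .$$

Without the conditioning on $j_1$, the same argument proves the claim for $\alpha_l$.

Finally, for $u\sim\pi$, consider the variables $\mathbb E[f(u)\mid j_k]-\mathbb E_\pi f$ for $k\in[h]$. They have equal norms, and they are the projections of $f(u)-\mathbb E_\pi f$ on mutually orthogonal subspaces. Bessel's inequality gives $\mathbb E_j(\bar F_j-\mathbb E_\pi f)^2\le1/h$. The claim follows by the triangle inequality. ∎

### 5.3 From stationary flows to long paths

Let $Y=\mathbb F^L\times\{0,1\}$. A *step* is a triple $(v,z,g)$; it leads from $y=(v,z)$ to $y'=(v+g,1-z)$. Let $D$ be an acyclic digraph on $Y$, let $\mu$ be a probability distribution on $Y$, and let $C\ge1$.

Call $i\in[L]$ *good* if there is a measure $\mathfrak m$ on steps satisfying the following conditions.

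- **(G1)** It has density at most $C$ with respect to the product of the uniform distribution on $Y$ and some $i$-step law.
- **(G2)** Its marginals on $y$ and on $y'$ are both within $1/q$ of $\mu$ in $\ell^1$ norm.
- **(G3)** The steps that have $v_i\ne q-1$ and are not arcs of $D$ have total mass at most $1/q$.

**Lemma 5.** *If $N$ indices are good, then $D$ has a path with $\Phi$ vertices, where*

$$\log\Phi\ge N(\log q-2\log\log q-3C-7).$$

*Proof.* Let $\varphi(y)$ be the number of vertices on a longest path ending at $y$, and let $\Phi=\max\varphi$. For $y=(v,z)\sim\mu$, the chain rule for mutual information gives

$$\log\Phi\ge H(\varphi)\ge\sum_{i=1}^L I(\varphi;v_i\mid v_{<i}).$$

It suffices to bound the term of a good index $i$.

A *block* is a subset of $Y$ on which $v_{<i}$ is fixed. A *cell* is a subset on which $v_{\le i}$ and $z$ are fixed. Steps in the support of $\mathfrak m$ stay in their block.

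Put $r=\lfloor q/\log q\rfloor$. For $y$ in a block $A$ with $\mu(A)>0$, choose $U(y)$ uniformly between $\mu(\varphi<\varphi(y)\mid A)$ and $\mu(\varphi\le\varphi(y)\mid A)$. Make these choices independently for different $y$, and set $B(y)=\min\{\lfloor rU(y)\rfloor,r-1\}$. On blocks of measure zero, set $B=0$.

For $y\sim\mu$, the variable $B$ is uniform on $\{0,\dots,r-1\}$ given the block. Its conditional law given $y$ depends only on $\varphi(y)$ and the block. By data processing,

$$I(\varphi;v_i\mid v_{<i})\ge\log r-H(B\mid v_{\le i}).\tag{4}$$

We first show that steps rarely change $B$. Along an arc of $D$ inside a block, $B$ never decreases. By (G1) and (G3), the steps that are not arcs have mass at most $(C+1)/q$. By (G2),

$$\int\mathbb E[B(y')-B(y)]\,d\mathfrak m\le2(r-1)/q .$$

The integral over the arcs alone is therefore at most $(r-1)(C+3)/q$. Since $B$ is integer-valued,

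$$\int\Pr\big(B(y)\ne B(y')\big)\,d\mathfrak m\le\frac{r(C+3)}q\le\frac{C+3}{\log q}.\tag{5}$$

We next show that $B$ essentially takes few values on a cell. Put $f_b(y)=\Pr(B(y)=b)$, and let $a_b(Q)$ be the uniform average of $f_b$ over a cell $Q$. Call $b$ *light* in $Q$ if $a_b(Q)<1/\log q$. At most $\log q$ values are not light in $Q$.

All steps from $Q$ end in a single cell $Q'$. Take $y$ uniform in $Q$, and draw $g$ from the $i$-step law. Fourier expansion on $G_i$, together with $f_b^2\le f_b$, gives

$$\mathbb E\,f_b(y)f_b(y')\le a_b(Q)a_b(Q')+q^{-1}\sqrt{a_b(Q)a_b(Q')}.$$

Summing over light $b$ and using Cauchy–Schwarz gives at most $1/\log q+1/q\le2/\log q$. By (G1), the event that $B(y)=B(y')$ and this value is light in the cell of $y$ has mass at most $2C/\log q$. Together with (5) and (G2), this yields

$$\Pr_{y\sim\mu}(B\text{ is light in the cell of }y)\le\frac{3C+4}{\log q}.$$

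Revealing $z$ and whether $B$ is light costs at most $2\log2$. Hence

$$H(B\mid v_{\le i})\le2\log2+\log\log q+3C+4 .$$

Substitute this in (4), and use $r\ge q/(2\log q)$. ∎

### 5.4 Proof of Theorem 4

**Parameters.** We may assume $\eta<1$. Put $\delta=(1-2\varepsilon)/4$, $C=\delta^{-2}$ and $\eta'=\eta/10$. Choose the following in order.

1. A prime $q\ge3$ with $\log q-2\log\log q-3C-7\ge(1-\eta')\log q$.
2. An integer $h$ with $34q\delta^{-4}/\sqrt h\le\eta'$, and an integer $d\ge(3h+2)/\eta'$. These fix $\Omega$ and $\Lambda$.
3. A prime $p>2|\Omega|$, and a numbering $\omega\mapsto\hat\omega\in\{1,\dots,|\Omega|\}\subset\mathbb F_p$ of $\Omega$.
4. The numbers $\theta=2|\Omega|/p^2$ and $\zeta=\min\{\delta,\,1/(2p^2\Lambda^2\sqrt h)\}$, and then $s,\kappa$ from Lemma 3.
5. A vector space $Z$ over $\mathbb F_p$ with a nondegenerate alternating form $\chi$, so large that $5|\Omega||Z|^{-1/2}\le\kappa$ and $4p^2|Z|^{-1/2}\le\delta^2$.

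None of these depends on $n$. Let $m$ be the largest integer with $|Z|q^{dm}\le n$, so that $|P|=\Theta(n)$. The state set is $Z\times P$, padded with isolated states. All states are initial.

By orthogonality of characters, for the uniform distribution on $Z$ and every $c\in\mathbb F_p$,

$$\big\|\mathbf 1[\chi=c]-1/p\big\|\le|Z|^{-1/2}.\tag{6}$$

**The automaton.** A *move* is a tuple $e=(\xi,x,u,\xi')$ with $u\in\operatorname{supp}\pi$. It leads from the state $(\xi,x)$ to the state $(\xi',x+u)$. Let $V$ be the set of moves. Under the distribution $\nu$, the four components are independent, $u\sim\pi$, and the other three are uniform.

Two moves are *compatible* if they can be named $(\xi,x,u,\xi')$ and $(\vartheta,y,v,\vartheta')$ so that $\xi'\ne\vartheta'$, $\chi(\xi,\vartheta)=\hat\omega$ for some $\omega\in\Omega$, and

$$\chi(\xi',\vartheta')=\begin{cases}\hat\omega&\text{if }\rho_\omega(x+u,y+v)>\rho_\omega(x,y),\\0&\text{otherwise.}\end{cases}$$

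This defines a loopless graph $\mathcal C$ on $V$.

To estimate $\|\mathcal C-\theta\|$, fix $x,u,y,v$. Dropping the condition $\xi'\ne\vartheta'$ costs at most $1/|Z|$. What remains is a sum of $2|\Omega|$ products $\mathbf 1[\chi(\xi,\vartheta)=c]\,\mathbf 1[\chi(\xi',\vartheta')=c']$, one for each $c=\pm\hat\omega$. Applying (6) twice to each product gives $\|\mathcal C-\theta\|\le5|\Omega||Z|^{-1/2}\le\kappa$.

Choose an even integer $M_0$ such that $M_0\prod_a\nu(e_a)$ is an even integer for every $s$-clique $(e_1,\dots,e_s)$ of $\mathcal C$. For each $s$-clique, create this many new events, each with its own label. The transitions of each such event are the $s$ moves of the clique. Thus a uniformly random label yields a random $s$-clique.

Compatible moves have different sources and different targets, which gives property 1. Consider an arc of the pair graph. After exchanging the two states if necessary, it starts at a pair with $\chi=\hat\omega$ for some $\omega$. It either keeps this value and increases $\rho_\omega$, or reaches a pair with $\chi=0$. A pair with $\chi=0$ has no common outgoing label. So the pair graph is acyclic, and its paths have at most $|P|^2<n^2$ arcs. Two runs with the same label can neither merge nor separate, and property 2 follows.

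**The surviving moves.** Disable at most a fraction $\varepsilon$ of the transitions. Let $\mathcal N$ consist of the compatible pairs of moves that do not both survive under any common label. Apply Lemma 3, taking $J$ to index the surviving transitions of a random label. We obtain $W\subset V$ with $\nu(W)\ge1-\varepsilon-\zeta$ and $\nu^2(\mathcal N\cap W^2)\le\zeta$.

The reversal $(\xi,x,u,\xi')\mapsto(\xi',x+u,-u,\xi)$ preserves $\nu$. Replace $W$ by its intersection with its reversal. Then $W$ is invariant under reversal, and

$$\nu(W)\ge1-2\varepsilon-2\zeta\ge2\delta,\qquad\nu^2(\mathcal N\cap W^2)\le\zeta .$$

**A random part of the pair graph.** Choose $\omega\in\Omega$ uniformly. Then choose $(\xi_0,\vartheta_0)$ and $(\xi_1,\vartheta_1)$ independently and uniformly among the pairs with $\chi=\hat\omega$. Given $\omega$, the following hold.

- The law of these four vectors has density between $p^2$ and $2p^2$ on its support, relative to the uniform distribution on $Z^4$.
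- Each of $(\xi_0,\xi_1)$ and $(\vartheta_0,\vartheta_1)$ is uniform on $(Z\setminus\{0\})^2$, and so has density at most $2$ relative to the uniform distribution on $Z^2$.

For $z\in\{0,1\}$, put

$$f_z(x,u)=\mathbf 1_W(\xi_z,x,u,\xi_{1-z}),\qquad \bar f_z(x)=\mathbb E_{u\sim\pi}f_z(x,u).$$

Define $g_z$ and $\bar g_z$ in the same way from $\vartheta_0,\vartheta_1$. Invariance under reversal gives

$$f_{1-z}(x-u,u)=f_z(x,-u),\tag{7}$$

and likewise for $g$. In particular, $\bar f_0$ and $\bar f_1$ have the same mean $a$, and $\bar g_0$ and $\bar g_1$ have the same mean $a'$.

Since $\nu(W)\ge2\delta$, at least a fraction $\delta$ of the pairs in $Z^2$ give a mean of at least $\delta$. Two applications of (6) show that

$$\Pr(a\ge\delta\text{ and }a'\ge\delta)\ge p^2\big(\delta^2/p^2-2|Z|^{-1/2}\big)\ge\delta^2/2.\tag{8}$$

Let $Y=P\times P\times\{0,1\}$, identified with $\mathbb F^L\times\{0,1\}$ through $\rho_\omega$. The element $(x,y,z)$ represents the pair of states $((\xi_z,x),(\vartheta_z,y))$. A step with increment $(u,v)$ represents the two moves $(\xi_z,x,u,\xi_{1-z})$ and $(\vartheta_z,y,v,\vartheta_{1-z})$.

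Let the arcs of $D$ be the steps whose two moves survive under a common label. Every walk in $D$ gives a walk of the same length in the surviving pair graph. Hence $D$ is acyclic.

**The flows.** Let $\tilde\mu$ have density $\bar f_z(x)\bar g_z(y)$ relative to the uniform distribution on $Y$. Its total mass is $aa'$. Let $\tilde{\mathfrak m}_i$ have density $f_z(x,u)g_z(y,v)$ relative to the product of the uniform distribution and $\pi_{\omega,i}$. By (7), the start and end marginals of $\tilde{\mathfrak m}_i$ have densities

$$\mathbb Ef_z(x,u)\cdot\mathbb Eg_z(y,v)\qquad\text{and}\qquad\mathbb Ef_z(x,-u)\cdot\mathbb Eg_z(y,-v),$$

where $(u,v)\sim\pi_{\omega,i}$.

Let $E_i$ be the sum of three quantities: the $\ell^1$ distances of these two marginals from $\tilde\mu$, and the $\tilde{\mathfrak m}_i$-mass of the steps whose two moves are adjacent in $\mathcal N$. We average $E_i$ over the random choices and over eligible $i$.

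The functions $f_z(x,\cdot)$ and $u\mapsto f_z(x,-u)$ both have $\pi$-mean $\bar f_z(x)$, and similarly for $g$. Lemma 4(c) and the density bound $2$ show that each of the four factors above has mean error at most $4/\sqrt h$. By Lemma 4(b) and the density bound $2p^2$, the third quantity has mean at most $2p^2\Lambda^2\zeta\le1/\sqrt h$. So the overall mean of $E_i$ is at most $17/\sqrt h$.

By (8), we can fix an outcome in which $a,a'\ge\delta$ and the average of $E_i$ over eligible $i$ is at most $34\delta^{-2}/\sqrt h$. By Markov's inequality and the choice of $h$, at least a fraction $1-\eta'$ of the eligible indices satisfy $E_i\le\delta^2/q$.

Every such index is good for $\mu=\tilde\mu/(aa')$, with $\mathfrak m=\tilde{\mathfrak m}_i/(aa')$. Condition (G1) follows from Lemma 4(a) and $aa'\ge\delta^2$, and (G2) follows from the bound on $E_i$. For (G3), consider a step that starts with $i$-th coordinate different from $q-1$. It increases $\rho_\omega$, so its two moves are compatible. It is therefore an arc of $D$ unless those moves are adjacent in $\mathcal N$, and the mass of such steps is bounded through $E_i$.

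**Conclusion.** At least a fraction $1-\eta'$ of all indices are eligible. By Lemma 5, $D$ has a path with $\Phi$ vertices, where

$$\log\Phi\ge(1-\eta')^3\cdot2dm\log q\ge(2-0.6\eta)\log|P| .$$

For large $n$, this gives $\Phi>n^{2-\eta}+n+1$. The surviving pair graph thus has a path with more than $n^{2-\eta}+n$ arcs, which proves property 3. ∎

**Remark 1.** The number $s$ of transitions per label must grow as $\eta\to0$ when $\varepsilon>0$. Valiant's lemma [13] (see also [2]) says that, in an acyclic graph with at most $2^k$ vertices, deleting at most a fraction $j/k$ of the arcs can leave no path with more than $2^{k-j}$ vertices. If each label occurs on at most $s$ transitions, the pair graph has at most $s$ times as many arcs as the FSA has transitions. In our FSAs, each arc can be removed by disabling one transition. So disabling a fraction $\varepsilon$ can leave only paths of length $O(n^{2-2\varepsilon/s})$.

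### 5.5 Application to $K$-delayed strong detectability

The FSAs of Theorem 4 are $0$-delayed strongly detectable, because $k_1$ may be large. Adding one state makes the ambiguity available at arbitrarily late times.

**Corollary 2.** *Let $0\le\varepsilon<\frac15$ and $\eta>0$. For every sufficiently large $n$ there is a $*$-$(0,n^2)$-detectable FSA with $n$ states such that, after at most a fraction $\varepsilon$ of its transitions is disabled, it is not $\omega$-$K$-delayed strongly detectable for any $K\le n^{2-\eta}$.*

*Proof.* We may assume $\eta<1$. Take the FSA $\mathcal S$ constructed for Theorem 4 with $n-1$ states and parameters $5\varepsilon/2$ and $\eta/2$. Its number $t$ of transitions is even.

Add an initial state $z$ with $t/2$ self-loops, all carrying a new label $a$. For each transition of $\mathcal S$, with source $x$, add a *companion* transition $z\to x$ carrying a new label $b$. All new transitions have distinct events. The next output tells whether the current state is $z$, so the new FSA is $*$-$(0,n^2)$-detectable.

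There are $5t/2$ transitions, and at most $5\varepsilon t/2<t/2$ of them are disabled. Hence a self-loop at $z$ survives. Discard from $\mathcal S$ every transition that is disabled or whose companion is disabled. At most a fraction $5\varepsilon/2$ is discarded.

By Theorem 4, for large $n$, two distinct states $x,y$ still generate a common word $\sigma$ of length $K+n$. The companions of the first transitions of these two runs survive. So $x,y\in\mathcal M(a^kb,\sigma)$ for every $k$, and Lemma 1 completes the proof. ∎

## 6 Concluding remarks

We determined, up to an arbitrarily small loss in the exponent below the threshold, how far transition disabling can shorten the delay of a $(k_1,k_2)$-detectable FSA in the worst case. With a fixed fraction below one half, $k_1+k_2$ can remain $n^{2-o(1)}$. With one half it can be made linear, and with any larger fraction it can be made constant. Removing the delay of a delayed strongly detectable FSA altogether costs a fraction $2-\sqrt2$ in the worst case.

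Three questions remain open. For $K$-delayed strong detectability and $\frac15\le\varepsilon<\frac12$, we do not know whether the delay can remain near-quadratic. We have not determined $c_K$ exactly for $K\ge1$ when self-loops share labels with other transitions. Finally, we do not know whether Theorem 4 holds over a fixed alphabet.
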